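# Approximation Thresholds for Cardinality Robustness in Tractable Independence Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the cardinality robustness game, Alice commits to a possibly random feasible set of an independence system, and Bob names a number $k$. Alice earns the expected profit of her $k$ best items, divided by the optimal profit with at most $k$ items. Kobayashi and Takazawa (2017) turned any algorithm for the cardinality-constrained problem into an $\Omega(1/\log\rho)$-robust strategy. Here $\rho$ is the largest size of a feasible set divided by the largest size up to which all sets are feasible.

We determine how far this can be improved in polynomial time. Call a class of instances *tractable* if the cardinality-constrained optima, and a maximum-weight feasible set for arbitrary weights, are computable in polynomial time. Suppose that $\rho$ or the exchangeability $\mu$ is at most a constant $\kappa$, and that $\mathrm P\ne\mathrm{NP}$. We prove that the best approximation factor for the optimal randomized robustness that is attainable on every such tractable class is $(1/\mathrm e+o(1))\ln\kappa/\ln\ln\kappa$ as $\kappa\to\infty$. Even the promise of a $0.99$-robust solution allows the guarantee of Kobayashi and Takazawa to be improved by only a factor $\mathrm O(\log\log\kappa)$. For deterministic strategies, the corresponding threshold is exactly $\kappa$ when $\rho\le\kappa$, and $\kappa^{1/3+o(1)}$ when $\mu\le\kappa$.

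*Keywords:* Robust independence system, Randomized strategy, Hardness of approximation, Exchangeability, List decoding

## 1. Introduction

### 1.1. Cardinality robustness in independence systems

An *instance* consists of an independence system $(E,\mathcal F)$ with $n$ items and a nonzero profit vector $p\in\mathbf Q_+^E$. We assume that all singletons are feasible and that $E$ is not. For $X\subseteq E$, let $X(k)$ consist of the $\min\{k,|X|\}$ most profitable items of $X$. Let $\mathrm{OPT}_k$ be a most profitable feasible set with at most $k$ items, and put $f(k):=p(\mathrm{OPT}_k)$. Following Hassin and Rubinstein [7], the *robustness* of $X\in\mathcal F$ is $\min_{k\ge1}p(X(k))/f(k)$. We denote its maximum over $\mathcal F$ by $\alpha_{\rm det}$.

Two parameters govern the known guarantees. The *exchangeability* $\mu$ is the least integer such that
$$\forall X,Y\in\mathcal F,\ \forall e\in Y-X,\ \exists Z\subseteq X-Y:\quad |Z|\le\mu,\quad (X-Z)\cup\{e\}\in\mathcal F. \tag{1}$$
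The second parameter, due to Kobayashi and Takazawa [11], is $\rho:=a_{\max}/a_{\min}$. Here $a_{\max}$ is the largest size of a feasible set, and $a_{\min}+1$ is the smallest size of an infeasible set.

Kakimura and Makino [8] showed that a feasible set maximizing the sum of squared profits is $(1/\sqrt\mu)$-robust. A greedy solution is $(1/\rho)$-robust, since it contains $a_{\min}$ most profitable items of $E$ and $f(k)\le\rho\, p(E(a_{\min}))$ for all $k$; compare [11, Proposition 3]. Computing $\alpha_{\rm det}$ is NP-hard for matchings [4]. For the knapsack problem it is weakly NP-hard and admits an FPTAS [9].

### 1.2. Randomized strategies

Matuschke, Skutella, and Soto [13] allowed $X$ to be random and defined the robustness as $\min_k\mathbf E[p(X(k))]/f(k)$. We denote its maximum by $\alpha_{\rm rand}$. They obtained robustness $1/\ln4$ for a class that includes matchings and matroid intersection.

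Kobayashi and Takazawa [11] obtained robustness $\Omega(1/\log\rho)$ for all systems and $\Omega(1/\log\mu)$ for the knapsack problem. Their first strategy is uniform over the sets $\mathrm{OPT}_{2^ia_{\min}}$ with $0\le i\le\lceil\log_2\rho\rceil$, so it needs only a solver for the cardinality-constrained problem. They proved it tight by constructing instances with $\alpha_{\rm rand}=\mathrm O(1/\log\rho)$.

That argument leaves open what an efficient algorithm can do when a good strategy exists. For the knapsack problem, Kawase and Sumita [10] gave an FPTAS for $\alpha_{\rm rand}$. We ask whether anything comparable holds in the generality of the first strategy of [11].

### 1.3. Our results

We consider classes of finitely encoded instances, in which $E$ and $p$ can be listed in polynomial time. A class is *tractable* if the following two problems are solvable exactly in polynomial time.

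- **(O1)** Given $q\in\mathbf Q_+^E$, find $X\in\mathcal F$ maximizing $q(X)$.
- **(O2)** Given $k$, find $\mathrm{OPT}_k$.

These subroutines suffice for the greedy solution, the solution of [8], and the first strategy of [11]. A class is *strongly tractable* if their common generalization is solvable in polynomial time.

- **(O3)** Given $q\in\mathbf Q_+^E$ and $k$, find $X\in\mathcal F$ with $|X|\le k$ maximizing $q(X)$.

An algorithm has *factor* $r$ if it outputs an explicit strategy with robustness at least $\alpha_{\rm rand}/r$ or, in the deterministic case, a set with robustness at least $\alpha_{\rm det}/r$. Table 1 summarizes our results.

**Table 1:** The best factor attainable in polynomial time on every tractable class, assuming $\mathrm P\neq\mathrm{NP}$. The integer $\kappa\ge2$ is fixed, and asymptotic notation refers to $\kappa\to\infty$.

| strategies | $\rho\le\kappa$ | $\mu\le\kappa$ |
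|---|---|---|
| randomized | $(1/\mathrm e+o(1))\ln\kappa/\ln\ln\kappa$ | $(1/\mathrm e+o(1))\ln\kappa/\ln\ln\kappa$ |
| deterministic | $\kappa$ | $\Omega(\kappa^{1/3})$ and $\mathrm O(\kappa^{1/3}\log\kappa)$ |

The first row comes from a finer statement. Fix $\alpha\in(0,1)$. On tractable instances with $\min\{\mu,\rho\}\le\kappa$ and $\alpha_{\rm rand}\ge\alpha$, we find a strategy with robustness at least
$$\frac{1+o(1)}{\ln(1/\alpha)}\cdot\frac{\ln\ln\kappa}{\ln\kappa}$$
(Theorem 8). A larger leading constant is NP-hard to attain, even when a single $\alpha$-robust set exists (Theorem 5). For strongly tractable classes, the hardness persists with twice the constant.

In the second row, the greedy factor $\rho$ is optimal even for strongly tractable classes (Theorem 6). In contrast, the factor $\sqrt\mu$ implied by [8] improves to $\mathrm O(\mu^{1/3}\log\mu)$, and this exponent is optimal for tractable classes (Theorems 7 and 14). To our knowledge, no inapproximability factor growing with $\mu$ or $\rho$ was previously known for tractable classes.

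Our hard instances use geometrically growing types of items, as in [11], and hide a set that takes a small share of every type. The closest earlier construction is by Lee, Onn, and Weismantel [12], who hid a set from a linear optimization oracle in a system with two types. Converting oracle lower bounds into computational hardness by list decoding is an idea of Dobzinski and Vondrák [2].

### 1.4. Organization of the paper

Section 2 contains the hardness results. The algorithms for randomized and deterministic strategies appear in § 3 and § 4, respectively. Section 5 lists some remaining questions.

## 2. Upper Bounds on Efficiently Attainable Robustness

In a tractable class, the robustness of an explicit strategy can be evaluated in polynomial time. An NP-hard gap for $\alpha_{\rm rand}$ or $\alpha_{\rm det}$ therefore rules out the corresponding approximation factor unless $\mathrm P=\mathrm{NP}$.

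### 2.1. Hiding a solution from linear optimization

We use the following result on list decoding [6, 14].

> For every fixed $\eta>0$, there are polynomial-time computable maps $\Gamma:\{0,1\}^\nu\to\{0,1\}^N$ with $N=\mathrm{poly}(\nu)$, and a polynomial-time algorithm that, given $z\in\{0,1\}^N$, lists all $x$ for which $\Gamma(x)$ agrees with $z$ in at least $(1/2+\eta)N$ positions.

Fix integers $\kappa$, $b\ge2$, $Q:=2^b$, $T\le Q$, and $c\in\{1,2\}$. Fix also $\kappa$ *blocks*, each with a *type* in $\{0,\dots,T\}$ and a positive rational profit. At least three blocks have nonzero type, and some blocks of nonzero type are designated as *coded*.

Given a Boolean formula $\varphi$ in $\nu$ variables, take the code $\Gamma$ for $\eta=1/\kappa$. Let each block be a copy of $[N]^b\times\{0,1\}^b$, where $[N]:=\{1,\dots,N\}$, and give its items the profit of the block. A block has $s:=QN^b$ items, so the ground set $E$ has $\kappa s$ items. Let $E_i$ be the set of items of type $i$.

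For $x\in\{0,1\}^\nu$, let $H_x$ contain, from every coded block, the $s/Q$ items
$$\bigl(u,\Gamma(x)_{u_1},\dots,\Gamma(x)_{u_b}\bigr)\qquad(u\in[N]^b).$$

For $S\subseteq E$ and an integer $t\ge1$, define the knapsack system
$$\mathcal K(S,t):=\{X\subseteq E: |X\cap S|+\kappa|X-S|\le t\kappa s\}.$$
Since $|E|=\kappa s$, we have
$$|X-S|\le(t-1)s\ \Longrightarrow\ X\in\mathcal K(S,t)\ \Longrightarrow\ |X-S|\le ts. \tag{2}$$
Put $\mathcal K_x:=\mathcal K(E_0\cup H_x,1)$ and
$$\mathcal V:=\bigcup_{I\subseteq[T],\ |I|\le c}\mathcal K\Bigl(E_0\cup\bigcup_{i\in I}E_i,\ 4\Bigr),\qquad \mathcal F_\varphi:=\mathcal V\cup\bigcup_{x\text{ satisfies }\varphi}\mathcal K_x.$$
The instance is encoded by $\varphi$. In all our applications, (2) shows that $E\notin\mathcal F_\varphi$.

**Lemma 1.** *The system $\mathcal F_\varphi$ has $\mu\le\kappa$ and $\rho\le\kappa$.*

*Proof.* All sets of size at most $s$ are feasible, so $\rho\le\kappa$. In (1), take $Z=X-Y$ if $|X-Y|\le\kappa$. Otherwise, let $Z$ be any $\kappa$ items of $X-Y$. In a knapsack system containing $X$, deleting $Z$ frees at least $\kappa$ units of capacity, and $e$ needs at most $\kappa$. □

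Call $x$ *biased for* $S\subseteq E$ if $|H_x\cap S|>|S|/Q+s$.

**Lemma 2.** *Given $S$, a list containing every $x$ biased for $S$ can be computed in polynomial time.*

*Proof.* We use Yao's hybrid argument [16]. If $x$ is biased, some coded block $B$ satisfies
$$|H_x\cap S\cap B|>|S\cap B|/Q+s/\kappa.$$
For uniform $u\in[N]^b$ and $\sigma\in\{0,1\}^b$, let $P_j$ be the probability that the item
$$(u,\Gamma(x)_{u_1},\dots,\Gamma(x)_{u_j},\sigma_{j+1},\dots,\sigma_b)$$
of $B$ lies in $S$. Then $P_b-P_0>Q/\kappa$, and so $P_j-P_{j-1}>1/\kappa$ for some $j$.

By averaging, we can fix all coordinates except $u_j$ and the $j$th bit so that the resulting indicator $g:[N]\times\{0,1\}\to\{0,1\}$ of $S$ satisfies
$$\frac1N\sum_{v=1}^N\Bigl(g(v,\Gamma(x)_v)-\frac{g(v,0)+g(v,1)}2\Bigr)>\frac1\kappa. \tag{3}$$
Define two words $z^0,z^1$. Where $g(v,0)\ne g(v,1)$, both have the bit on which $g(v,\cdot)$ is $1$. Elsewhere, $z^0_v=0$ and $z^1_v=1$. Their mean relative agreement with $\Gamma(x)$ is $1/2$ plus the left side of (3). Hence decoding one of them produces $x$.

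There are only polynomially many choices of $B$, $j$, and the fixed coordinates, and we try them all. □

**Lemma 3.** *Let $q\in\mathbf Q_+^E$, and order $E':=E-E_0$ by nonincreasing $q$. Suppose that $x$ is biased for no prefix of this order. Then, for every $X\in\mathcal K_x$, there is $Y\in\mathcal V$ with $q(Y)\ge q(X)$. If $c=2$, we can also require $|Y|\le|X|$.*

*Proof.* Let $X':=X\cap E'$ and $k:=|X'|$. If $k\le3s$, replace $X'$ by the first $k$ items of $E'$ and use (2).

Suppose that $k>3s$, and let $P$ be the prefix of length $3s$. We choose a prefix $P'\supseteq P$ and partition $P'-P$ into $Q$ possibly empty groups, each meeting at most $c$ types.

- If $c=1$, take $P'=E'$ and group the items by type.
- If $c=2$, put $h:=k-3s$, let $P'$ have length $\min\{3s+Qh,|E'|\}$, and use groups of size at most $h$.

The second partition exists by the argument behind Walker's alias method [15]. We have at most $Qh$ items in $Q$ possibly empty types. Put a smallest type into one group, and fill that group from a largest other type until the group is full or that type is exhausted. In either case, at most $(Q-1)h$ items in at most $Q-1$ types remain, and induction applies.

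Let $G$ be a uniformly random group. We claim that $\mathbf E|(P\cup G)\cap S|\ge|X'\cap S|$ for every prefix $S$. This is immediate if $S\subseteq P$. If $P\subseteq S\subseteq P'$, then
$$\mathbf E|(P\cup G)\cap S|=3s+\frac{|S|-3s}{Q}\ge2s+\frac{|S|}Q\ge s+|H_x\cap S|\ge|X'\cap S|.$$
A longer prefix exists only if $c=2$ and all groups have size $h$, and then $|(P\cup G)\cap S|=k$. This proves the claim.

On $E'$, the vector $q$ is a nonnegative combination of indicators of prefixes. Thus $q(P\cup G)\ge q(X')$ for some group $G$. By (2), the set $Y:=(X\cap E_0)\cup P\cup G$ is as required. □

For $c=1$, we obtain (O2) from the following condition on the profits.

> $(*)$ For every $x$ and every nonempty $Z\subseteq H_x$, there are an integer $z\le|Z|$ and $z+s$ items of one nonzero type, with a common profit $t$, such that $zt\ge p(Z)$.

**Proposition 4.** *The class of instances $\mathcal F_\varphi$ is strongly tractable if $c=2$. It is tractable if $c=1$ and $(*)$ holds.*

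*Proof.* Over a single system $\mathcal K(S,t)$, problem (O3) is solved by enumerating the numbers of items taken inside and outside $S$.

Given $q$, apply Lemma 2 to every prefix in Lemma 3. Optimize over $\mathcal V$ and over the systems $\mathcal K_x$ for which $x$ is listed and satisfies $\varphi$. By Lemma 3, this solves (O1), and it solves (O3) if $c=2$.

Now assume $(*)$, and let $X\in\mathcal K_x$ and $Z:=X\cap H_x$. If $Z$ is empty, then $X\in\mathcal V$. Otherwise, since $X-Z$ has at most $s$ items of nonzero type, we can replace $Z$ by $z$ of the items in $(*)$ that lie outside $X-Z$. The resulting set belongs to $\mathcal V$, is no larger than $X$, and is at least as profitable. Hence (O2) is solved by optimizing over $\mathcal V$. □

### 2.2. Hardness for randomized strategies

**Theorem 5.** *Fix $\alpha\in(0,1)$ and $c\in\{1,2\}$. For every sufficiently large $\kappa$, there is a class with $\mu,\rho\le\kappa$ on which it is NP-hard to distinguish*
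$$\alpha_{\rm det}\ge\alpha\qquad\text{from}\qquad\alpha_{\rm rand}\le\frac{c+o(1)}{\ln(1/\alpha)}\cdot\frac{\ln\ln\kappa}{\ln\kappa}.$$
*The class is tractable if $c=1$ and strongly tractable if $c=2$.*

*Proof.* Let $b\ge5$, let $\theta\in[3/4,1)$ be rational, and use the blocks in Table 2. We choose the parameters at the end.

**Table 2:** The blocks for Theorem 5.

| type | number of blocks | profit | coded |
|---|---|---|---|
| $i=1,\dots,T$ | $2^i$ | $\theta^i$ | yes |
| $0$ | $\kappa-2^{T+1}+2$ | $\theta^T$ | no |

*Tractability.* We verify $(*)$ with $z=|Z|$. If $z\le s$, use items of type $1$. Otherwise, let $j$ be least with $2^js\ge z+s$. Then $2^js<4z$, and $j\le T$ because $z\le2^{T+1}s/Q$.

The items of $Z$ of types below $j$ exceed the profit $\theta^j$ by a total of at most
$$\sum_{i<j}\frac{2^is}{Q}(\theta^i-\theta^j)\le\frac{2^js\,\theta^j}{Q}\cdot\frac{2(1-\theta)}{2\theta-1}\le\frac z2\,\theta^j(1-\theta).$$
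At most $2^{j+1}s/Q\le z/4$ items of $Z$ have type at most $j$. Each of the others falls short of $\theta^j$ by at least $\theta^j(1-\theta)$. Thus $p(Z)\le z\theta^j$, and items of type $j$ witness $(*)$.

*Satisfiable formulas.* If $x$ satisfies $\varphi$, then $X:=E_0\cup H_x$ is feasible. Let $r\le|E_0|$, and let $\theta^i$ be the $r$th largest profit in $E$. If $i+b+1\le T$, then $r<2^{i+1}s=|H_x\cap E_{i+b+1}|$. Otherwise, all items of $E_0$ have profit at least $\theta^{i+b+1}$. In both cases, the $r$th largest profit in $X$ is at least $\theta^{i+b+1}$.

Consequently, $p(X(k))\ge\theta^{b+1}(|E_0|/|E|)\,p(E(k))$ for all $k$, and hence
$$p(X(k))\ge\theta^{b+1}\bigl(1-2^{T+1}/\kappa\bigr)\,p(E(k)). \tag{4}$$

*Unsatisfiable formulas.* Now $\mathcal F_\varphi=\mathcal V$. Put $k_i:=2^is$, so that $f(k_i)\ge k_i\theta^i$. A feasible set $X$ has at most $4s$ items outside $E_0\cup\bigcup_{j\in I}E_j$, for some $I$ with $|I|\le c$. Therefore,
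$$\frac{p(X(k_i))}{f(k_i)}\le4(2\theta)^{-i}+\theta^{T-i}+\sum_{j\in I}\theta^{j-i}\min\{1,2^{j-i}\}.$$
Let $t:=\lceil\sqrt T\rceil$ and sum over $i=1,\dots,T-t$. The first term contributes at most $8$, and the second at most $\theta^t/(1-\theta)$. Each $j\in I$ contributes at most $2+1/(1-\theta)$. Taking expectations over any randomized strategy gives
$$\alpha_{\rm rand}\le\frac1{T-t}\Bigl(12+\frac{c+\theta^t}{1-\theta}\Bigr). \tag{5}$$

*Parameters.* Let $\ell:=\log_2\kappa$, $T:=\lfloor\ell-\log_2\ell\rfloor$, and $b:=\lceil\log_2T\rceil$. Choose a rational $\theta$ with
$$\frac{\alpha}{1-2/\ell}\le\theta^{b+1}\le\frac{\alpha}{1-3/\ell}.$$
The coefficient in (4) is then at least $\alpha$. Moreover, $1-\theta=(1+o(1))\ln(1/\alpha)/b$, $\theta^t=o(1)$, and $b/T=(1+o(1))\ln\ln\kappa/\ln\kappa$. So (5) gives the stated bound. Lemma 1 and Proposition 4 complete the proof. □

Taking $c=1$ and $\alpha=1/\mathrm e$ gives the hardness in the first row of Table 1.

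### 2.3. Hardness for deterministic strategies

**Theorem 6.** *For all rationals $\rho_0>1$ and $0<\varepsilon<(1-1/\rho_0)/2$, there is a strongly tractable class with $\rho\le\rho_0$ on which it is NP-hard to distinguish $\alpha_{\rm det}\ge1-\varepsilon$ from $\alpha_{\rm det}\le1/\rho_0+\varepsilon$.*

*Proof.* Take the construction of Theorem 5 with $c=2$ and $\alpha=1-\varepsilon$, large enough that the right side of (5) is at most $\varepsilon$. Keep $T,b,\theta$ fixed and increase $\kappa$ by adding blocks of type $0$. Both (4) and (5) remain valid.

Next, declare all sets of size at most $a:=\lceil\kappa s/\rho_0\rceil$ feasible. This gives $\rho\le\rho_0$ and preserves strong tractability.

If $\varphi$ is satisfiable, (4) still gives $\alpha_{\rm det}\ge1-\varepsilon$. Otherwise, the old feasible sets have robustness at most $\varepsilon$, because $f$ has not decreased. A new feasible set $X$ satisfies
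$$\frac{p(X)}{f(n)}\le\frac{a\theta^T+2^{T+1}s}{(\kappa-2^{T+1})s\,\theta^T}.$$
This is at most $1/\rho_0+\varepsilon$ for a sufficiently large constant $\kappa$. □

**Theorem 7.** *For every integer $R\ge3$, there is a tractable class with $\mu\le2R^3+2R$ on which it is NP-hard to distinguish $\alpha_{\rm det}\ge1/12$ from $\alpha_{\rm det}\le5/R$.*

*Proof.* Let $c=1$ and $T=b=2$, with no blocks of type $0$.

- Type $1$ has $R$ coded blocks of profit $R$ and $R$ uncoded blocks of profit $2R$.
- Type $2$ has $R^3$ coded blocks of profit $1$ and $R^3$ uncoded blocks of profit $2$.

For $(*)$, choose $i$ with $p(Z\cap E_i)\ge p(Z)/2$, put $z:=|Z\cap E_i|$, and use uncoded items of type $i$. There are at least $\max\{4z,3s\}\ge z+s$ of them.

Let $B$ be the set of coded items. The set $H_x$ contains a quarter of each coded block, so
$$p(H_x(k))\ge p(B(k))/4\ge p(E(k))/12.$$
This settles the satisfiable case.

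In the unsatisfiable case, a feasible set $X$ has at most $4s$ items outside $E_1$ or at most $4s$ items outside $E_2$. In the former case, $p(X)\le4R^2s$ while $f(n)\ge3R^3s$. In the latter, $p(X(Rs))\le10Rs$ while $f(Rs)\ge2R^2s$. Either way, its robustness is at most $5/R$. □

## 3. Randomized Strategies

We now match Theorem 5 for tractable classes.

**Theorem 8.** *Let $\kappa$ be sufficiently large. On every tractable class with $\min\{\mu,\rho\}\le\kappa$, one can compute in polynomial time a randomized strategy whose robustness $\beta$ satisfies*
$$\frac{\alpha_{\rm rand}}{\beta}\le\Bigl(\alpha_{\rm rand}\ln\frac1{\alpha_{\rm rand}}+o(1)\Bigr)\frac{\ln\kappa}{\ln\ln\kappa}\le\Bigl(\frac1{\mathrm e}+o(1)\Bigr)\frac{\ln\kappa}{\ln\ln\kappa}.$$
*The $o(1)$ term depends only on $\kappa$.*

Since robustness can be evaluated, an algorithm may try polynomially many candidates and keep the best output. In particular, we may assume that we know $a_{\min}$ and which of $\mu,\rho$ is at most $\kappa$.

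Put $d(k):=f(k)/k$. Both $d(k)$ and $p(X(k))/k$ are nonincreasing in $k$.

### 3.1. Merging feasible sets

**Lemma 9.** *Given $X,Y\in\mathcal F$, one call to (O1) finds $X'\in\mathcal F$ with $X\subseteq X'\subseteq X\cup Y$ and $p(Y-X')\le p(Y(\mu|X|))$.*

*Proof.* Insert the items of $X-Y$ into $Y$ one at a time using (1). This deletes at most $\mu|X|$ items, none of them in $X$, so a suitable $X'$ exists. To find one, give weight $1+p(E)$ to the items of $X$, weight $p_e$ to each $e\in Y-X$, and weight $0$ to all other items. Intersect an optimal set with $X\cup Y$. □

We call this operation *merging $Y$ into $X$*, and call $p(Y-X')$ its *loss*.

When $\alpha_{\rm rand}$ is very small, a crude strategy suffices. Its grouping of scales by residues follows an idea from streaming algorithms [1, 3].

**Lemma 10.** *Under the assumptions of Theorem 8, an $\Omega(1/\log\kappa)$-robust strategy is computable in polynomial time.*

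*Proof.* For $\rho\le\kappa$, use the strategy of [11, Theorem 4] recalled in § 1.2. Let $\mu\le\kappa$. For $i\ge0$, let $k_i$ be the least $k$ with $f(k)\ge4^if(1)$, whenever it exists. Since $f(k)\le f(k-1)+f(1)$, we have $f(k_i)\le2\cdot4^if(1)$. Hence $f(k_{i+1})\ge2f(k_i)$ and $k_{i+1}\ge2k_i$.

Choose a uniform residue class modulo $h:=\lceil\log_2\kappa\rceil+2$. Starting from $X=\emptyset$, merge the sets $\mathrm{OPT}_{k_i}$ with $i$ in that class, in increasing order. Before each merge except the first, $|X|\le2k_{i-h}\le k_{i-1}/\kappa$. The loss is therefore at most $f(k_{i-1})\le f(k_i)/2$.

Given $k$, let $i$ be largest with $k_i\le k$. With probability $1/h$, we obtain $p(X(k))\ge f(k_i)/2\ge f(k)/8$. □

### 3.2. An asymptotically optimal approximation

Write $\alpha:=\alpha_{\rm rand}$, and put
$$L:=\ln\kappa,\qquad\varepsilon:=1/\lceil\ln L\rceil,\qquad W:=\lceil\varepsilon^4L\rceil.$$
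If $\alpha<\varepsilon^2$, Lemma 10 gives $\alpha/\beta=\mathrm O(\varepsilon^2L)=o(L/\ln L)$. We therefore assume $\alpha\ge\varepsilon^2$. By trying powers of $1-\varepsilon$, we obtain $\gamma$ with
$$(1-\varepsilon)^2\alpha<\gamma\le(1-\varepsilon)\alpha.$$
For large $\kappa$, we have $\varepsilon\gamma W>1$.

For $\lambda\in\mathbf R_+^{\mathcal F}$, let $|\lambda|:=\sum_X\lambda_X$ and $g_\lambda(k):=\sum_X\lambda_Xp(X(k))$. If $g_\lambda\ge f$ on $[n]$, then $\lambda/|\lambda|$ is a $(1/|\lambda|)$-robust strategy.

Call $k\in[n]$ *steep* if $d(Wk)<\gamma d(k)$. At steep cardinalities, the payoff can be replaced by a linear function at a moderate cost.

**Lemma 11.** *One can compute in polynomial time $\lambda$ with $|\lambda|\le W/(\varepsilon\alpha)$ and $g_\lambda(k)\ge f(k)$ for all steep $k$.*

*Proof.* For steep $k$, define
$$\ell_k(X):=\sum_{e\in X}\max\{p_e-\gamma d(k),0\}.$$
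By steepness, a feasible set has fewer than $Wk$ items of profit above $\gamma d(k)$. Thus, for $X\in\mathcal F$,
$$p(X(k))-\gamma f(k)\le\ell_k(X)\le W\,p(X(k)). \tag{6}$$

Minimize $|\lambda|$ subject to $\lambda\ge0$ and $\sum_X\lambda_X\ell_k(X)\ge Wf(k)$ for all steep $k$. By the right inequality in (6), every solution has $g_\lambda(k)\ge f(k)$ for these $k$. By the left inequality, an optimal randomized strategy satisfies $\mathbf E[\ell_k(X)]\ge\varepsilon\alpha f(k)$. Scaling that strategy shows that the minimum is at most $W/(\varepsilon\alpha)$.

Separation for the dual program maximizes a nonnegative combination of the $\ell_k$, which is an instance of (O1). The ellipsoid method [5] therefore finds an optimal primal solution of polynomial support. □

Call $k\in[n]$ *settled* if some steep $k'\le k$ has $f(k')\ge\varepsilon f(k)$, and *open* otherwise. The vector $\lambda/\varepsilon$ satisfies $g_{\lambda/\varepsilon}(k)\ge f(k)$ for every settled $k$. Every $k\in[n]$ with $k\ge a_{\max}$ is steep, and hence settled.

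Put $y_j:=1-d(j+1)/d(j)$ for open $j$, and $y_j:=0$ for all other $j$. Note that $0\le y_j<1$ and $y_j\le\ln(d(j)/d(j+1))$.

**Lemma 12.** *(i) Every open $j$ satisfies $f(\lfloor j/W\rfloor)<\varepsilon f(j)$.*

*(ii) For all positive integers $k,m$, we have $\sum_{k\le j<W^mk}y_j\le m\ln(1/\gamma)$.*

*Proof.* If (i) fails, then $k':=\lfloor j/W\rfloor$ is positive and
$$d(Wk')\le\frac{f(j)}{Wk'}\le\frac{d(k')}{\varepsilon W}<\gamma d(k').$$
Thus $k'$ is steep and $j$ is settled, a contradiction.

For (ii), it suffices to treat $m=1$. Let $j$ be the first open index in $[k,Wk)$, if there is one. It is not steep, so the sum is at most $\ln(d(j)/d(Wj))\le\ln(1/\gamma)$. □

From now on, let $m$ be the least integer with $W^m\ge2\kappa W$. Choose an integer $M$ with
$$1\le M-m\ln(1/\gamma)-\ln(1/\varepsilon)\le3.$$

**Lemma 13.** *One can compute in polynomial time $\lambda'$ with $|\lambda'|\le M/(1-\varepsilon)^2$ and*
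$$g_{\lambda'}(k)\ge k\sum_{j\ge k}y_jd(j)\qquad(k\in[n]). \tag{7}$$

*Proof.* Suppose first that $\rho\le\kappa$. Give weight $1$ to $E(a_{\min})$ and weight $y_j$ to $\mathrm{OPT}_j$ for each $j\ge a_{\min}$. Open indices are smaller than $a_{\max}\le\kappa a_{\min}$, so Lemma 12(ii) bounds the total weight by $M$.

For $k\ge a_{\min}$, inequality (7) follows from $p(\mathrm{OPT}_j(k))\ge kd(j)$ for $j\ge k$. For $k<a_{\min}$, the set $E(a_{\min})$ contributes $f(k)$. This is at least the right side of (7), because $y_jd(j)\le d(j)-d(j+1)$.

Suppose next that $\mu\le\kappa$. We use systematic sampling. Place consecutive half-open intervals of lengths $y_1,\dots,y_n$ on the real line. For uniform $z\in[0,M)$, let $J$ be the set of indices whose intervals meet $z+M\mathbf Z$. Then $\Pr[j\in J]=y_j/M$, and $J$ takes only $\mathrm O(n)$ values.

If $j<j'$ lie in $J$, then $y_j+\dots+y_{j'}\ge M$. Lemma 12(ii) and the bounds on $y_j$ give
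$$j'\ge W^mj\ge2\kappa Wj,\qquad d(j')\le\mathrm e^{1-M}d(j)\le\varepsilon d(j). \tag{8}$$

Starting from $\emptyset$, merge the sets $\mathrm{OPT}_j$ with $j\in J$ in increasing order, and call the result $X_J$. By (8), the current set has at most $j/(\kappa W)$ items when $\mathrm{OPT}_j$ is merged. By Lemmas 9 and 12(i), the loss is at most $\varepsilon f(j)$.

Thus $p(X_J(k))\ge(1-\varepsilon)kd(j)$ for the least $j\in J$ with $j\ge k$, if it exists. The second inequality in (8) now yields
$$p(X_J(k))\ge(1-\varepsilon)^2\,k\sum_{j\in J,\ j\ge k}d(j).$$
Let $\lambda'$ be the distribution of $X_J$ multiplied by $M/(1-\varepsilon)^2$. Taking expectations gives (7). □

*Proof of Theorem 8.* Given $k\in[n]$, let $k^*$ be the least settled index with $k^*\ge k$. Since $g_{\lambda/\varepsilon}(k)/k$ is nonincreasing, $g_{\lambda/\varepsilon}(k)\ge kd(k^*)$. All indices in $[k,k^*)$ are open, so (7) gives $g_{\lambda'}(k)\ge k(d(k)-d(k^*))$.

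Hence $g_{\lambda/\varepsilon+\lambda'}\ge f$. After normalization, the robustness $\beta$ satisfies
$$\frac\alpha\beta\le\frac W{\varepsilon^2}+\frac{\alpha\bigl(m\ln(1/\gamma)+\ln(1/\varepsilon)+3\bigr)}{(1-\varepsilon)^2}.$$
Here $W/\varepsilon^2=o(L/\ln L)$, $m=(1+o(1))L/\ln L$, and $\ln(1/\gamma)=\ln(1/\alpha)+\mathrm O(\varepsilon)$. Since $\alpha\ln(1/\alpha)\le1/\mathrm e$, the theorem follows. □

## 4. Deterministic Strategies

The greedy solution matches Theorem 6. The next theorem matches Theorem 7 up to a logarithmic factor.

**Theorem 14.** *On every tractable class with $\mu\le\kappa$, where $\kappa\ge2$, a feasible set with robustness $\Omega\bigl(\alpha_{\rm det}/(\kappa^{1/3}\log\kappa)\bigr)$ is computable in polynomial time.*

*Proof.* Put $R:=\lceil\kappa^{1/3}\rceil$ and $\Lambda:=\lceil\log_2\kappa\rceil+1$. Let $H$ be a most robust set. By enumeration, we may assume that we know a most profitable item $e$ of $H$. Its profit is positive, and we scale so that $p_e=1$.

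For $0<t\le1$, let $\Psi(t)$ be the largest profit of a feasible set that contains $e$ and has all its profits in $[t,1]$. Such a set is found by (O1). Put $v_l:=4^l$, and call an integer $l\ge0$ a *level* if $\Psi(t)\ge v_l$ for some $t$. Let $\tau_l$ be the largest such $t$; it is the profit of some item.

For a level $l\ge1$, take a set attaining $\Psi(\tau_l)$. Its items of profit above $\tau_{l-1}$ contribute less than $v_{l-1}$. Split the other items into $\Lambda$ classes, using the first $\Lambda-1$ dyadic profit ranges below $\tau_{l-1}$ and one class for the remainder.

Let $A_l$ be a most profitable class, and let $\pi_l$ be its smallest profit. Then $A_l\cup\{e\}\in\mathcal F$ and
$$p(A_l)\ge\frac{v_l}{2\Lambda},\qquad\tau_l\le\pi_l\le\tau_{l-1},\qquad\max_{a\in A_l}p_a\le\max\Bigl\{2\pi_l,\frac{\tau_{l-1}}\kappa\Bigr\}. \tag{9}$$
In particular, $\pi_l$ is nonincreasing. Put $u_l:=v_l/(16\Lambda R)$, and call a level *active* if $u_l>1$.

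**Lemma 15.** *The active levels can be partitioned in polynomial time into consecutive intervals, each containing a representative, with the following properties.*

*(i) If $l$ lies in the interval represented by $j$, then $\pi_l\le R\pi_j$ and $v_l\le Rv_j$.*

*(ii) If this interval ends at $i$ and the next one is represented by $j'$, then $R^2v_i/\pi_j\le v_{j'}/\pi_{j'}$.*

*Proof of Lemma 15.* While an active level is unmarked, select an unmarked active $j$ maximizing $v_j\pi_j$. Mark all active $l$ with $\pi_l\le R\pi_j$ and $v_l\le Rv_j$. These levels form an interval containing $j$.

Let $j<j'$ be adjacent among the selected levels. We have
$$v_{j'}>Rv_j\qquad\text{and}\qquad\pi_j>R\pi_{j'}.$$
Indeed, one inequality holds because the level selected later was not marked by the other. The second then follows from the selection rule.

End the interval of $j$ at the last level $i$ with $\pi_i>R\pi_{j'}$, so that $j\le i<j'$. The first interval starts at the first active level, and the last interval ends at the last one.

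The endpoint of the interval of $j$ was marked by a selected level that is at most $j$. This gives $v_l\le Rv_j$ in (i). The inequality $\pi_l\le R\pi_j$ follows from the choice of the preceding endpoint. For the first interval, it holds because all selected levels are at least $j$.

For (ii), note that $i$ was unmarked when the earlier of $j,j'$ was selected. Otherwise, a marked interval around a level outside $[j,j']$ would contain $i$, and hence also $j$ or $j'$. There are therefore two cases.

- If $v_i\pi_i\le v_j\pi_j$, then $v_i/\pi_j\le v_j/\pi_i<v_{j'}/(R^2\pi_{j'})$.
- If $v_i\pi_i\le v_{j'}\pi_{j'}$, then $v_i<v_{j'}/R$, and $\pi_j>R\pi_{j'}$ gives the same conclusion.

(End of the proof of Lemma 15)

Start from $X=\{e\}$ and process the intervals in order. After the interval with representative $j$ and endpoint $i$, we maintain that $X$ is feasible, that all its profits are at least $\pi_j$, and that
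$$u_i\le p(X)\le2u_i.$$
Lemma 15(i) gives $u_i\le v_j/(16\Lambda)$. For the first interval, we can therefore add items of $A_j$ until the profit reaches $u_i$. The overshoot is at most $1<u_i$.

Let the next interval have representative $j'$ and endpoint $i'$. We have $|X|\le2u_i/\pi_j$ and $\tau_{j'-1}\le\pi_j$. By Lemma 9, (9), and Lemma 15(ii), merging $A_{j'}$ into $X$ loses at most
$$\max\bigl\{2\kappa|X|\pi_{j'},\ |X|\tau_{j'-1}\bigr\}\le\max\Bigl\{\frac{R^2v_i\pi_{j'}}{4\Lambda\pi_j},\ 2u_i\Bigr\}\le\frac{v_{j'}}{4\Lambda}.$$
The merged set thus has profit at least $v_{j'}/(4\Lambda)\ge u_{i'}$. Since $p(X)\le2u_i<u_{i'}$, adding its items to $X$ until the profit reaches $u_{i'}$ restores the invariant.

For every level $l$, the final set $X$ contains a subset $X_l$ with $p(X_l)\ge u_l$ and all profits at least $\tau_l/R$. For active $l$, this follows from the invariant and Lemma 15(i). For inactive $l$, take $X_l=\{e\}$.

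Finally, fix $k$, and put $h:=p(H(k))\ge\alpha_{\rm det}f(k)$ and $t:=h/(2k)$. The items of $H$ with profit at least $t$ include $e$ and contribute at least $h/2$. Hence $\Psi(t)\ge h/2$.

Let $l$ be the level with $v_l\le\Psi(t)<4v_l$, so that $\tau_l\ge t$. If $|X_l|\ge k$, then $p(X(k))\ge kt/R=h/(2R)$. Otherwise, $p(X(k))\ge u_l\ge h/(128\Lambda R)$. The robustness of $X$ is therefore at least $\alpha_{\rm det}/(128\Lambda R)$. □

## 5. Concluding Remarks

We have determined how well cardinality robustness can be approximated on tractable classes. The answer is asymptotically sharp for randomized strategies. For deterministic strategies, it is exact in terms of $\rho$ and tight up to a logarithmic factor in terms of $\mu$. In particular, the approximation schemes for the knapsack problem [9, 10] do not extend to all tractable classes unless $\mathrm P=\mathrm{NP}$.

It remains open whether the logarithmic factor in Theorem 14 is needed. For strongly tractable classes, our bounds place the leading constant for randomized strategies between $1/(2\mathrm e)$ and $1/\mathrm e$. They do not determine the deterministic exponent in terms of $\mu$ for those classes.
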